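\documentclass{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\rp}{{\rm p}}
\newcommand{\rK}{{\rm K}}
\newcommand{\pd}{\,{\rm d}}

\begin{document}

\title{Forcing the Geometry of Random Geometric Graphs:\\ Smooth Finitely Forcible Graphons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A graphon is finitely forcible if finitely many subgraph densities determine it. Lov\'asz and Szegedy asked whether a non-constant continuous, or smooth, function on $[0,1]^2$ can be finitely forcible.

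We show that it can, using iterated common neighbor counts. In every dimension we give an explicit soft random geometric graph on the sphere that is finitely forcible; one example is $1/(5-4\cos 2\pi(x-y))$. We then prove that finitely forcible graphons are $C^\infty$-dense among the smooth graphons on any closed connected manifold and on any cube. In particular, each of these spaces is the space of typical vertices of a smooth finitely forcible graphon.
\end{abstract}

\maketitle

\section{Introduction}

A few subgraph counts can determine the whole large-scale structure of a graph. The basic example is quasirandomness~\cite{Tho87,CGW89}: a large graph with the same edge and $4$-cycle densities as $G(n,p)$ resembles $G(n,p)$ in the density of every fixed subgraph. Lov\'asz and S\'os~\cite{LSo08} proved that every stochastic block model is characterized in the same way by a finite list of densities. Graph limits with this property are called \emph{finitely forcible}~\cite{LS11}. They are the unique solutions of extremal problems that involve finitely many subgraph densities. We refer to~\cite{Lov12} for background.

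Block models have a finite latent space. In a soft random geometric graph the latent space is a continuum: the vertices are sampled from a measure $\mu$ on a manifold $M\subset\R^N$, and $x,y$ are joined with probability $\rp(\|x-y\|)$. No such model was known to be finitely forcible. Indeed, Lov\'asz and Szegedy proved that a finitely forcible graphon of finite rank is a step function, which excludes all non-constant polynomials. Their list of open problems in~\cite{LS11} contains the first of the following two questions.

\medskip
\noindent\textbf{Question A.} \emph{Is some non-constant continuous (or smooth) function on $[0,1]^2$ finitely forcible?}

\noindent\textbf{Question B.} \emph{Which manifolds can be forced, by finitely many subgraph densities, to be the latent space of a graph?}
\medskip

We know of no earlier answer to either question. Our starting point is the work of Huang, Jiradilok and Mossel~\cite{HJM24}, who recover $(M,\mu)$ from a graph that is known to be a random geometric graph. Like them, we use common neighbor counts, but on graphs about which nothing is known except finitely many densities.

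\subsection{Our Results}

A \emph{kernel} is a bounded symmetric measurable function $W:\Omega^2\to\R$ on a probability space $(\Omega,\pi)$. It is a \emph{graphon} if its values lie in $[0,1]$. The density of a simple graph $F$ in $W$ is
\[
t(F,W):=\int\prod_{uv\in E(F)}W(x_u,x_v)\prod_{u\in V(F)}\pd\pi(x_u).
\]
The kernel $W$ is \emph{finitely forcible} if there is a finite family $\cF$ of simple graphs such that every kernel with the same densities as $W$ on $\cF$ has the same densities as $W$ on all simple graphs. We allow the competitor to be any kernel, which is the stronger of the two notions in~\cite{LS11}.

Our first theorem answers Question A with explicit examples.

\begin{theorem}\label{thm:sphere}
Let $d\ge1$, $b>0$ and $0<c\le1$, and put $\rp(t)=c\,(1+bt^2)^{-(d+1)/2}$. Then the graphon
\[
W(x,y)=\rp(\|x-y\|)
\]
on the unit sphere $\Sph^d\subset\R^{d+1}$, with the uniform measure, is finitely forcible. In particular, the real-analytic function
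\[
W(x,y)=\frac{1}{5-4\cos 2\pi(x-y)}
\]
on $[0,1]^2$ is finitely forcible.
\end{theorem}

The second statement is the case $d=1$, $b=2$, $c=1$. Our second theorem shows that the phenomenon depends neither on symmetry nor on special formulas.

\begin{assumption}[Latent space]\label{ass:M}
Let $d\ge1$. Either $M$ is a compact connected smooth $d$-dimensional manifold without boundary and $\mu$ is a probability measure with a smooth positive density, or $M=[0,1]^d$ and $\mu$ is Lebesgue measure.
\end{assumption}

\begin{theorem}\label{thm:dense}
Suppose $(M,\mu)$ satisfies Assumption~\ref{ass:M}. Let $W_0:M^2\to[0,1]$ be smooth and symmetric, let $k\ge0$ be an integer, and let $\delta>0$. There is a smooth symmetric $W:M^2\to(0,1)$ with $\|W-W_0\|_{C^k}<\delta$ such that
\begin{enumerate}
\item $W$ is finitely forcible;
\item $x\mapsto W(x,\cdot)$ is a smooth embedding of $M$ into $L^2(\mu)$;
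\item if $M=[0,1]^d$, then $W$ is real-analytic.
\end{enumerate}
\end{theorem}

Thus every smooth graphon on $[0,1]^2$ is a $C^\infty$ limit of real-analytic finitely forcible graphons, although no non-constant polynomial is finitely forcible. The \emph{space of typical vertices} of $W$ is the support in $L^1(\mu)$ of the law of $W(x,\cdot)$~\cite{LS11}. By (2) it is homeomorphic to $M$. So the answer to Question B includes every closed connected manifold.

\begin{remark}[The smooth structure is forced]
Let $M$ be closed. Suppose a smooth kernel $W'$ on another closed manifold $M'$ satisfies (2) and agrees with $W$ on the forcing family. Our proof gives a smooth surjection $\varphi:M'\to M$ with $W'(x,y)=W(\varphi(x),\varphi(y))$. Property (2) for $W'$ makes $\varphi$ an injective immersion, hence a diffeomorphism. For example, finitely many subgraph densities can force an exotic sphere.
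\end{remark}

For finite graphs we obtain a reconstruction statement that assumes no random model. Below, $e(A,B)$ counts the adjacent pairs in $A\times B$.

\begin{corollary}\label{cor:graphs}
Let $W$ be a graphon from Theorem~\ref{thm:sphere} or~\ref{thm:dense}, with forcing family $\cF$. Let $G_n$ be graphs on $n$ vertices with $t(F,G_n)\to t(F,W)$ for all $F\in\cF$. Then the same convergence holds for every simple graph $F$.

In the case of Theorem~\ref{thm:dense}, there are also an embedding $M\subset\R^N$ and vectors $c_0,\dots,c_{\ell-1}\in\R^N$, independent of the sequence $(G_n)$, with the following property. Place each vertex $v$ at
\[
X_v:=\sum_{j=0}^{\ell-1}c_j\,n^{-3j}\,\#\{\text{walks of length $3j$ in $G_n$ starting at $v$}\}.
\]
Then the empirical measure of the points $X_v$ converges weakly to $\mu$, and for any continuous symmetric extension $\overline W$ of $W$ to $\R^N\times\R^N$,
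\[
\max_{A,B\subseteq V(G_n)}\Big|e(A,B)-\sum_{u\in A,\,v\in B}\overline W(X_u,X_v)\Big|=o(n^2).
\]
\end{corollary}

\subsection{Related Work}

The closest work is~\cite{LS11}. It gives finitely forcible graphons that are not step functions, among them the indicator functions of regions cut out by monotone polynomials; see also~\cite{DHJ08} for the half graphon. Later constructions produced finitely forcible graphons whose space of typical vertices is non-compact~\cite{GKV19} or infinite-dimensional~\cite{GKK19}. Cooper, Kr\'al' and Martins~\cite{CKM18} showed that every graphon is a subgraphon of a finitely forcible one, and by~\cite{KLNS20} the added part can have arbitrarily small measure. These later constructions divide the vertices into finitely many parts of distinct constant degrees. Their spaces of typical vertices are therefore disconnected, so they cannot answer Question A or produce a connected manifold.

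Common neighbor counts are used to reconstruct random geometric graphs in a known space in~\cite{DDHM21}, and on an unknown manifold in~\cite{HJM24}. Sharper rates and more general spaces are treated in~\cite{HJM26a,HJM26b}. In all of these works the graph is assumed to come from the model.

We borrow several tools. Labeled graphs and edge subdivision are standard in graph limit theory, and paths have been used before to handle multiple edges~\cite{LS09,BCL10,LS11}. The kernel in Section~\ref{sec:test} is a higher-order version of the kernels behind the kernel Stein discrepancy~\cite{OGC17,CSG16,LLJ16}. The smoothness of roots of smoothing operators is known~\cite{Cia13}; we prove the version we need in the appendix.

\subsection{Proof Sketch}

\noindent\textit{Common neighbors can be measured repeatedly.}
To force an identity $f=0$, one would like to prescribe $\int f^2=0$. If $f$ contains the edge $W(x,y)$, then $f^2$ contains a double edge, which densities of simple graphs do not control. This is harmless when $W$ takes only the values $0$ and $1$, but it is the main obstacle for continuous $W$.

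The same obstacle arises in~\cite{HJM24}, where a pair of vertices reveals only one bit about its distance. The remedy there is to use the common neighbor probability $\rK(x,y)=\int W(x,z)W(z,y)\pd\mu(z)$ to find a cluster around $x$, and then to count the edges from $y$ into the cluster. We use the polynomial analogue
\[
W^{(3)}(x,y)=\int \rK(x,z)W(z,y)\pd\mu(z),
\]
in which each $z$ is weighted by its common neighbors with $x$. Every polynomial identity in $W^{(3)}$ can be forced. The weights are not concentrated near $x$, but no information is lost, since a self-adjoint operator is determined by its cube.

\smallskip
\noindent\textit{The sphere.}
As in~\cite{HJM24}, we use a diagonal bound and a frame. The Cauchy--Schwarz inequality bounds iterated common neighbor kernels in terms of a diagonal value, which we can force. This keeps them away from zero and lets us read inner products from them. A frame of $d+1$ vertices then gives every vertex a position on the sphere. Finally, an energy identity shows that the positions are uniformly distributed.

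\smallskip
\noindent\textit{General manifolds.}
Here we design $W^{(3)}$ first and define $W$ as its cube root. We realize $M$ algebraically and take $W^{(3)}=R+\varepsilon S$. The polynomial kernel $R$ approximates $W_0^{(3)}$ and encodes the coordinates of a vertex in its walk counts. The rational kernel $S$ leaves those walk counts unchanged, and its energy detects any remaining deviation of the vertex distribution from $\mu$.

\subsection{Structure of the paper}
\begin{enumerate}
\item Section~\ref{sec:def} fixes notation, and Section~\ref{sec:obs} describes the identities that can be forced.
\item Section~\ref{sec:sphere} proves Theorem~\ref{thm:sphere}.
\item Section~\ref{sec:test} constructs the kernel $S$, and Section~\ref{sec:dense} proves Theorem~\ref{thm:dense}.
\item Section~\ref{sec:graphs} proves Corollary~\ref{cor:graphs}, and Section~\ref{sec:open} lists open problems.
\item Appendix~\ref{app:root} proves the regularity of cube roots.
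\end{enumerate}

\section{Definitions and Notation}\label{sec:def}

Let $W$ be a kernel on $(\Omega,\pi)$. We write $T_Wf(x)=\int W(x,y)f(y)\pd\pi(y)$. This is a compact self-adjoint operator on $L^2(\pi)$. The \emph{walk kernels} and \emph{walk densities} of $W$ are
\[
W^{(1)}:=W,\qquad W^{(j+1)}(x,y):=\int W^{(j)}(x,z)W(z,y)\pd\pi(z),\qquad w_j:=T_W^j1 .
\]
Thus $W^{(2)}$ is the common neighbor probability. Exponents without parentheses on a function denote pointwise powers. For the cycle $C_{2k}$ with $k\ge2$, the density $t(C_{2k},W)$ is the sum of the $2k$-th powers of the eigenvalues of $T_W$.

For a map $\varphi$ into the space on which $W$ is defined, put $W^\varphi(x,y):=W(\varphi(x),\varphi(y))$.

\begin{definition}
A finite family $\cF$ of simple graphs \emph{forces} a kernel $W$ on $(M,\mu)$ if the following holds. Whenever a kernel $W'$ on a probability space $(\Omega,\pi)$ satisfies $t(F,W')=t(F,W)$ for all $F\in\cF$, there is a measure-preserving map $\varphi:\Omega\to M$ with $W'=W^\varphi$ almost everywhere.
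\end{definition}

Since $W^\varphi$ has the same densities as $W$, such a $W$ is finitely forcible.

\section{Common neighbor counts as observables}\label{sec:obs}

This section contains the two facts used in both proofs. Polynomial identities between walk kernels pass from $W$ to any competitor $W'$, and one odd walk kernel determines $W'$.

\begin{definition}
An \emph{observable} in $k$ variables is a finite formal linear combination $f$ of simple graphs, each having $k$ distinct and pairwise non-adjacent vertices labeled $1,\dots,k$. Its value $f_W(x_1,\dots,x_k)$ at a kernel $W$ is defined like a density, except that the labeled vertices are held at $x_1,\dots,x_k$.
\end{definition}

If two such graphs are glued along their labeled vertices, their values multiply. The result is simple, because no edge joins two labeled vertices. Hence polynomials in observables are observables. We may also permute the variables, add an unused variable, or integrate out a variable. The constants, the walk densities $w_j(x)$, and the walk kernels $W^{(j)}(x,y)$ with $j\ge2$ are observables. The edge $W(x,y)$ is not.

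\begin{lemma}[Transfer lemma]\label{lem:transfer}
For every observable $f$ there is a finite family $\cF_f$ of simple graphs with the following property. If the kernels $W$ and $W'$ have the same densities on $\cF_f$, then
\begin{itemize}
\item[(a)] $\int f_{W'}=\int f_W$;
\item[(b)] if $f_W=0$ almost everywhere, then $f_{W'}=0$ almost everywhere.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\cF_f$ consist of the graphs occurring in $f$ and $f^2$, with their labels removed. Then $\int f_W$ and $\int f_W^2$ are fixed linear combinations of the densities of these graphs.
\end{proof}

We say that we \emph{impose} an integral or an identity when we add the corresponding family $\cF_f$ to $\cF$. In each proof we do this finitely many times, with observables that do not depend on $W'$.

\begin{lemma}\label{lem:odd}
Let $W$ be a kernel on $(M,\mu)$, let $W'$ be a kernel on $(\Omega,\pi)$, and let $\varphi:\Omega\to M$ be measure-preserving. If $W'^{(j)}=(W^{(j)})^\varphi$ almost everywhere for some odd $j$, then $W'=W^\varphi$ almost everywhere.
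\end{lemma}

\begin{proof}
Since $\varphi$ preserves measure, $(W^{(j)})^\varphi=(W^\varphi)^{(j)}$. So the self-adjoint operators $T_{W'}$ and $T_{W^\varphi}$ have the same $j$-th power. Applying the real function $s\mapsto s^{1/j}$ to this power shows that they are equal.
\end{proof}

\section{Forcing a random geometric graph: Proof of Theorem~\ref{thm:sphere}}\label{sec:sphere}

Let $N=d+1$, and let $\mu$ be the uniform probability measure on $\Sph^d$. For $0<r<1$, the Poisson kernel is
\[
P_r(x,y):=\frac{1-r^2}{(1+r^2-2r\langle x,y\rangle)^{N/2}}=\frac{1-r^2}{\big((1-r)^2+r\|x-y\|^2\big)^{N/2}} .
\]
Choose $r$ with $r/(1-r)^2=b$. The graphon in the theorem is then a positive multiple of $P_r$. Multiplying a kernel by $a>0$ multiplies $t(F,\cdot)$ by $a^{|E(F)|}$, so it suffices to force the kernel $W:=P_r$.

We use the uniformly convergent expansion
\[
P_r(x,y)=\sum_{l\ge0}r^l\sum_{i=1}^{h_l}Y_{l,i}(x)Y_{l,i}(y),
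\]
where $(Y_{l,i})_{i\le h_l}$ is a real orthonormal basis of the spherical harmonics of degree $l$~\cite[Ch.~IV]{SW71}. It gives $W^{(j)}=P_{r^j}$. For a probability measure $\nu$ on $\Sph^d$ and any $0<s<1$, it also gives $\iint P_s\pd\nu\pd\nu=1+\sum_{l\ge1}s^l\sum_i(\int Y_{l,i}\pd\nu)^2$. Spherical harmonics span a dense subspace of $C(\Sph^d)$, so
\begin{equation}\label{eq:energy}
\iint P_s\pd\nu\pd\nu=1\quad\Longrightarrow\quad\nu=\mu .
\end{equation}

Throughout this section, $W'$ is a kernel on $(\Omega,\pi)$ that agrees with $W$ on the family $\cF$ being built.

\subsection{Bounding the walk kernels by a diagonal value}

\begin{lemma}\label{lem:positive}
There are an integer $J\ge4$ and a finite family of graphs, depending only on $d$ and $r$, such that agreement on this family implies $T_{W'}1=1$ and
\[
\tfrac12\le W'^{(j)}\le\tfrac32\quad\text{almost everywhere, for every } j\ge J .
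\]
\end{lemma}

\begin{proof}
The kernel $W$ satisfies $w_1(x)=1$ and $\int W^{(2)}(x,y)^2\pd\mu(y)=B$ for a constant $B$. We impose both identities. Choose $k\ge2$ so large that
\[
\lambda:=\Big(\sum_{l\ge1}h_lr^{2kl}\Big)^{1/2k}<1,
\]
and add $C_{2k}$ to the family. Then $T_{W'}1=1$ and $t(C_{2k},W')=1+\lambda^{2k}$. Hence $T_{W'}$ has norm at most $\lambda$ on the orthogonal complement of the constants.

For almost every $x$, the function $g_x:=W'^{(2)}(x,\cdot)-1$ has mean zero and squared norm $B-1$. By the Cauchy--Schwarz inequality, for $j\ge4$ and almost all $x,y$,
\[
|W'^{(j)}(x,y)-1|=|\langle g_x,T_{W'}^{j-4}g_y\rangle|\le\lambda^{j-4}(B-1).
\]
Choose $J$ so that the right-hand side is at most $1/2$ for $j=J$.
\end{proof}

\subsection{Reading inner products}

Let $I=\{J,\dots,J+N\}$. We have $W^{(j)}(x,y)^{-2}=Q_j(\langle x,y\rangle)$, where
\[
Q_j(s):=\frac{(1+r^{2j}-2r^js)^N}{(1-r^{2j})^2}.
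\]
Each $Q_j$ is a nonzero multiple of $(s_j-s)^N$, and the numbers $s_j=(r^j+r^{-j})/2$ are distinct. By the Vandermonde determinant, the $N+1$ polynomials $Q_j$ with $j\in I$ form a basis of the polynomials of degree at most $N$. So $s=\sum_{j\in I}\alpha_jQ_j(s)$ for some real numbers $\alpha_j$. Define
\[
G(x,y):=\sum_{j\in I}\alpha_j\,W'^{(j)}(x,y)^{-2}.
\]
When $W'=W$, this equals $\langle x,y\rangle$.

Consider any polynomial in the quantities $G(x_a,x_b)$ and $W'^{(j)}(x_a,x_b)$, where $a\ne b$ and $j\in I$. It becomes the value of an observable after multiplication by a high power of $\prod_{a<b}\prod_{j\in I}W'^{(j)}(x_a,x_b)$. This factor is nonzero almost everywhere by Lemma~\ref{lem:positive}. We may therefore impose any such polynomial identity that holds for $W$. Fix an odd $j_0\in I$ and impose
\begin{equation}\label{eq:link}
W'^{(j_0)}(x,y)^2\,Q_{j_0}(G(x,y))=1 .
\end{equation}

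\subsection{Locating the vertices with a frame}

\begin{lemma}\label{lem:frame}
After a further finite enlargement of $\cF$, there is a measurable map $\varphi:\Omega\to\Sph^d$ with $G(x,y)=\langle\varphi(x),\varphi(y)\rangle$ almost everywhere.
\end{lemma}

\begin{proof}
For $a=(a_1,\dots,a_N)\in\Omega^N$, let $\Gamma_a$ be the $N\times N$ matrix with diagonal entries $1$ and off-diagonal entries $G(a_i,a_k)$. Let $v_a(x):=(G(a_i,x))_{i\le N}$. We impose
\begin{equation}\label{eq:gram}
\det\begin{pmatrix}\Gamma_a&v_a(y)\\ v_a(x)^{\top}&G(x,y)\end{pmatrix}=0
\qquad\text{and}\qquad
\det\begin{pmatrix}\Gamma_a&v_a(x)\\ v_a(x)^{\top}&1\end{pmatrix}=0 .
\end{equation}
Both identities hold for $W$, since an $(N+1)\times(N+1)$ matrix of inner products between two families of vectors in $\R^N$ is singular.

Next we force the existence of a positive definite frame. The positive part of the least eigenvalue of $\Gamma_a$ is a continuous function $\Theta$ of the numbers $W'^{(j)}(a_i,a_k)\in[\frac12,\frac32]$, where $i<k$ and $j\in I$. For $W$, almost every frame is linearly independent, so the mean of $\Theta$ over $a$ is a positive number $3\kappa$. Choose a polynomial that is uniformly within $\kappa$ of $\Theta$ on this compact box, and impose its integral. The mean of $\Theta$ for $W'$ is then at least $\kappa$. So $\Gamma_a$ is positive definite for a set of $a$ of positive measure.

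By Fubini's theorem we may fix such an $a$ for which $v_a(x)$ is defined and \eqref{eq:gram} holds for almost all $x,y$. Put $\varphi(x):=\Gamma_a^{-1/2}v_a(x)$. Taking Schur complements in \eqref{eq:gram} gives
\[
G(x,y)=v_a(x)^\top\Gamma_a^{-1}v_a(y)=\langle\varphi(x),\varphi(y)\rangle
\qquad\text{and}\qquad\|\varphi(x)\|^2=1
\]
almost everywhere. We modify $\varphi$ on a null set so that it maps into $\Sph^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
By Lemma~\ref{lem:positive}, $W'^{(j_0)}>0$ almost everywhere. So \eqref{eq:link} and Lemma~\ref{lem:frame} give $W'^{(j_0)}=(P_{r^{j_0}})^\varphi$ almost everywhere. Let $\nu$ be the law of $\varphi$. Since $T_{W'}1=1$,
\[
\iint P_{r^{j_0}}\pd\nu\pd\nu=\iint W'^{(j_0)}\pd\pi\pd\pi=1 .
\]
By \eqref{eq:energy}, $\nu=\mu$. Lemma~\ref{lem:odd} now gives $W'=W^\varphi$ almost everywhere.
\end{proof}

\section{A rational kernel that identifies the measure}\label{sec:test}

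The goal of this section is to find a substitute for \eqref{eq:energy} on an arbitrary latent space. We first put $(M,\mu)$ in algebraic form.

Suppose $M$ is closed. By the Nash--Tognoli theorem~\cite[Ch.~14]{BCR98}, $M$ is diffeomorphic to a nonsingular real algebraic subset of some $\R^N$. Such a set is the common zero set of finitely many polynomials whose Jacobian matrix has rank $N-d$ at each of its points. By Moser's theorem~\cite{Mos65}, any two smooth positive probability densities on a closed connected manifold are related by a diffeomorphism; orientability is not needed~\cite{BMPR18}. We may therefore assume that $M\subset\R^N$ is a nonsingular algebraic set and that $\mu$ is its normalized Riemannian volume. In this case we put $Z:=M$. If $M=[0,1]^d$, we put $N:=d$ and $Z:=\R^d$.

In both cases $M\subseteq Z$, and $Z$ is the zero set of one polynomial $H$ (a sum of squares, or the zero polynomial). A \emph{regular function} is a quotient of polynomials whose denominator has no zero on $Z$. Regular functions on $Z\times Z$ are defined in the same way. A \emph{regular operator} is a linear differential operator whose coefficients are regular functions. Derivatives of regular functions are regular, so regular operators are closed under composition.

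Fix $D\ge1$. Let $E=E_D$ be the space of functions on $Z$ given by polynomials of degree at most $D$ in each variable. It contains the constants and the coordinate functions. A function in $E$ that vanishes on $M$ vanishes on $Z$, so $E$ is a finite-dimensional subspace of $L^2(\mu)$.

\begin{proposition}\label{prop:S}
There is a symmetric regular function $S$ on $Z\times Z$ with the following properties.
\begin{itemize}
\item[(a)] $\int S(x,y)e(y)\pd\mu(y)=0$ for all $e\in E$ and $x\in Z$.
\item[(b)] Let $\nu$ be a compactly supported probability measure on $Z$. If $\int e\pd\nu=\int e\pd\mu$ for all $e\in E$ and $\iint S\pd\nu\pd\nu=0$, then $\nu=\mu$.
\end{itemize}
\end{proposition}

We build $S$ from a system of differential operators.

\begin{definition}
Regular operators $A_1,\dots,A_m$ form a \emph{test system} if the following hold.
\begin{itemize}
\item[(T1)] $\int e\,A_lf\pd\mu=0$ for all $l$, all $e\in E$ and all $f\in C^\infty(\R^N)$.
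\item[(T2)] If a compactly supported probability measure $\nu$ on $Z$ agrees with $\mu$ on $E$, and $\int A_lf\pd\nu=0$ for all $l$ and all $f\in C^\infty(\R^N)$, then $\nu=\mu$.
\end{itemize}
\end{definition}

\subsection{Existence of a test system}

\begin{lemma}\label{lem:cube}
If $M=[0,1]^d$, then a test system exists.
\end{lemma}

\begin{proof}
For $1\le i\le d$, let
\[
A_if:=\partial_i^{D+1}\big((x_i(1-x_i))^{D+1}f\big).
\]
To check (T1), integrate by parts $D+1$ times in $x_i$. The boundary terms vanish, and $\partial_i^{D+1}e=0$.

For (T2), consider a monomial outside $E$. It has the form $x_i^{D+1}g$ for some $i$ and some monomial $g$. The polynomial $A_ig$ is a nonzero multiple of $x_i^{D+1}g$ plus terms of lower total degree. By induction on the total degree, every polynomial is a sum of an element of $E$ and polynomials of the form $A_if$. The latter have integral zero under $\nu$ by assumption, and under $\mu$ by (T1). Hence $\nu$ and $\mu$ have the same moments. Both are compactly supported, so they are equal.
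\end{proof}

\begin{lemma}\label{lem:closed}
If $M$ is closed, then a test system exists.
\end{lemma}

\begin{proof}
\underline{Step 1. Regular vector fields.}
Let $\mathsf J(x)$ be the Jacobian matrix of the defining polynomials, and let $\mathsf Q=\mathsf J^\top\mathsf J$. For $x\in M$, the null space of this symmetric matrix is $T_xM$. Hence on $M$ we have $\det(s\,{\rm Id}-\mathsf Q(x))=s^d\chi(x,s)$, where $\chi$ is a polynomial and $\chi(x,0)\neq0$. The orthogonal projection onto $T_xM$ is
\[
\Pi(x)=\chi(x,\mathsf Q(x))/\chi(x,0),
\]
so its entries are regular.

The columns of $\Pi$ are regular vector fields $X_1,\dots,X_N$ that span $T_xM$ at every $x\in M$. Their divergences on $M$ are the regular functions ${\rm tr}(\Pi\,\nabla X_i)$. The adjoint of $X_i$ with respect to $\mu$ is $-X_i-{\rm div}X_i$. Let $\mathcal D$ be the algebra of operators on $C^\infty(M)$ generated by the $X_i$ and by multiplication by regular functions. Then $\mathcal D$ is closed under adjoints, and each of its elements is induced by a regular operator.

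\smallskip
\noindent\underline{Step 2. Operators dual to a basis of $E$.}
Let $e_1,\dots,e_\ell$ be a basis of $E$. For a possibly empty product $X^\alpha$ of the fields $X_i$, let $v_\alpha(x):=(X^\alpha e_j(x))_{j\le \ell}$. At every $x\in M$ these vectors span $\R^\ell$. Otherwise some nonzero $e\in E$ would vanish to infinite order at $x$, which is impossible for a real-analytic function on the connected real-analytic manifold $M$.

By compactness, there is a finite set $\mathcal A$ of products whose vectors span $\R^\ell$ at every point of $M$. The matrix $\mathsf B:=\sum_{\alpha\in\mathcal A}v_\alpha v_\alpha^\top$ is positive definite on $M$, so its inverse has regular entries. Define
\[
D_jf:=\sum_{\alpha\in\mathcal A}(\mathsf B^{-1}v_\alpha)_j\,X^\alpha f .
\]
Then $D_j\in\mathcal D$, and $D_je_k=(\mathsf B^{-1}\mathsf B)_{jk}$ is the constant function $\delta_{jk}$.

\smallskip
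\noindent\underline{Step 3. The test system.}
The operators
\[
L_0f:=f-\sum_{j}e_jD_jf\qquad\text{and}\qquad L_{ij}f:=X_iD_jf
\]
belong to $\mathcal D$ and annihilate $E$. Let $A_1,\dots,A_m$ be their adjoints. Then (T1) holds, since $\int e\,L^*f\pd\mu=\int(Le)f\pd\mu=0$.

Let $\nu$ be as in (T2). We regard $\nu$ as a distribution on $M$, identifying a function $g$ with the measure $g\mu$. The hypothesis says that $L_0\nu=0$ and $L_{ij}\nu=0$ for all $i,j$. The fields $X_i$ span the tangent spaces and $M$ is connected, so each distribution $D_j\nu$ is a constant. The equation $L_0\nu=0$ now gives $\nu=e\mu$ for some $e\in E$. Since $\nu$ and $\mu$ agree on $E$, the function $e-1\in E$ is orthogonal to $E$. Hence $e=1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:S}}

\begin{proof}
Let $A_1,\dots,A_m$ be a test system, and write $\psi_\xi(x)=\exp({\rm i}\langle\xi,x\rangle)$. We have
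\[
k(x,y):=\frac1{1+\|x-y\|^2}=\int_0^\infty \exp(-s-s\|x-y\|^2)\pd s=\int_{\R^N}\psi_\xi(x)\overline{\psi_\xi(y)}\pd\gamma(\xi).
\]
Here $\gamma$ is the law of $\sqrt{2s}\,g$, where $s$ is a standard exponential variable and $g$ is an independent standard Gaussian vector. This measure has full support and finite moments of all orders. Define
\[
S(x,y):=\sum_{l=1}^mA_l^xA_l^y\,k(x,y)=\sum_{l=1}^m\int A_l\psi_\xi(x)\,\overline{A_l\psi_\xi(y)}\pd\gamma(\xi),
\]
where the superscript indicates the variable on which the operator acts. The first expression shows that $S$ is symmetric and regular. Part (a) follows from (T1), applied for fixed $x$ to the smooth functions $y\mapsto A_l^xk(x,y)$.

For (b), note that
\[
\iint S\pd\nu\pd\nu=\sum_{l=1}^m\int\Big|\int A_l\psi_\xi\pd\nu\Big|^2\pd\gamma(\xi).
\]
Suppose this vanishes. The inner integral is continuous in $\xi$, so it vanishes for every $\xi$ and every $l$. Thus the compactly supported distribution $f\mapsto\int A_lf\pd\nu$ on $\R^N$ has zero Fourier transform, and so it is zero. By (T2), $\nu=\mu$.
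\end{proof}

\section{Coordinates from walk counts and Proof of Theorem~\ref{thm:dense}}\label{sec:dense}

We keep the notation of Section~\ref{sec:test} and write $\ell=\dim E$. We need the following lemma, whose proof is postponed to Appendix~\ref{app:root}.

\begin{lemma}[Cube roots]\label{lem:root}
Suppose $(M,\mu)$ satisfies Assumption~\ref{ass:M}. For every smooth symmetric $U:M^2\to\R$ there is a unique smooth symmetric $W$ with $W^{(3)}=U$. The map $U\mapsto W$ is continuous in the $C^\infty$ topology. If $M=[0,1]^d$ and $U$ is real-analytic on a neighborhood of $M^2$, then so is $W$.
\end{lemma}

If $R\in E\otimes E$ is symmetric, then $T_R$ restricts to a self-adjoint operator on $E$. Every self-adjoint operator on $E$ arises in this way. We call $R$ \emph{cyclic} if $1,T_R1,\dots,T_R^{\ell-1}1$ span $E$. The main step is the following.

\begin{proposition}\label{prop:force}
Let $R\in E\otimes E$ be symmetric and cyclic, let $S$ be as in Proposition~\ref{prop:S}, and let $\varepsilon>0$. Let $W$ be the smooth kernel on $(M,\mu)$ with
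\[
W^{(3)}=U:=R+\varepsilon S .
\]
Then some finite family forces $W$, and $x\mapsto W(x,\cdot)$ is a smooth embedding of $M$ into $L^2(\mu)$.
\end{proposition}

\begin{proof}
\underline{Step 1. Walk counts are coordinates.}
By Proposition~\ref{prop:S}(a), $T_U$ agrees with $T_R$ on $E$, and $T_R$ maps $E$ into itself. Hence $w_{3j}=T_U^j1=T_R^j1$ for all $j\ge0$. Since $R$ is cyclic and $E$ contains the coordinate functions, there are vectors $c_0,\dots,c_{\ell-1}\in\R^N$ with
\begin{equation}\label{eq:coord}
x=\sum_{j=0}^{\ell-1}c_j\,w_{3j}(x)=c_0+\sum_{j=1}^{\ell-1}c_j\int W(x,y)\,w_{3j-1}(y)\pd\mu(y)\qquad\text{for all }x\in M .
\end{equation}
So the smooth map $x\mapsto W(x,\cdot)$ has a continuous affine left inverse. It is therefore an injective immersion, and it is an embedding because $M$ is compact.

\smallskip
\noindent\underline{Step 2. The constraints.}
Regard $\varphi:=\sum_jc_jw_{3j}$ as a vector of observables in one variable. By \eqref{eq:coord}, $\varphi_W(x)=x$. Write $U=q_1/q_2$, where $q_1,q_2$ are polynomials and $q_2$ has no zero on $Z\times Z$. We impose the two identities
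\begin{gather}
H(\varphi(x))=0,\label{eq:c1}\\
q_2(\varphi(x),\varphi(y))\,W^{(3)}(x,y)-q_1(\varphi(x),\varphi(y))=0,\label{eq:c2}
\end{gather}
both of which hold for $W$. We also impose the integral of $W^{(3)}(x,y)$, and the integrals of $e(\varphi(x))$ for finitely many polynomials $e$ that span $E$.

\smallskip
\noindent\underline{Step 3. The constraints force $W$.}
Let $W'$ be a kernel on $(\Omega,\pi)$ that agrees with $W$ on the resulting family. Write $\varphi=\varphi_{W'}$, and let $\nu$ be its law. The map $\varphi$ is bounded. By \eqref{eq:c1}, $\nu$ is a compactly supported probability measure on $Z$. By \eqref{eq:c2},
\begin{equation}\label{eq:cube}
W'^{(3)}=U^\varphi\quad\text{almost everywhere.}
\end{equation}
The imposed integrals show that $\nu$ agrees with $\mu$ on $E$, and that $\iint U\pd\nu\pd\nu=\iint U\pd\mu\pd\mu$. Since $R\in E\otimes E$, the first of these facts gives $\iint R\pd\nu\pd\nu=\iint R\pd\mu\pd\mu$. Subtracting, and applying Proposition~\ref{prop:S}(a) with $e=1$, we find
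\[
\iint S\pd\nu\pd\nu=\iint S\pd\mu\pd\mu=0 .
\]
By Proposition~\ref{prop:S}(b), $\nu=\mu$. After a change on a null set, $\varphi$ is a measure-preserving map into $M$. Now \eqref{eq:cube} and Lemma~\ref{lem:odd} give $W'=W^\varphi$ almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Replacing $W_0$ by $\eta+(1-2\eta)W_0$ for a small $\eta>0$, we may assume that its values lie in $(0,1)$. The smooth function $U_0:=W_0^{(3)}$ extends smoothly to $\R^{2N}$. By the Weierstrass theorem with derivatives, for each $n$ there are $D\ge1$ and a symmetric $R_n\in E_D\otimes E_D$ with $\|R_n-U_0\|_{C^n(M^2)}<1/n$.

We may take $R_n$ to be cyclic. Indeed, the determinant of $1,T_R1,\dots,T_R^{\ell-1}1$ in a basis of $E_D$ is a polynomial in $R$. It is nonzero when $T_R$ is the adjacency matrix of a path, written in an orthonormal basis in which the constant $1$ is an end vertex. So it is nonzero on a dense set of symmetric $R$.

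Let $S_n$ be given by Proposition~\ref{prop:S} for this $D$. Choose $\varepsilon_n>0$ with $\|\varepsilon_nS_n\|_{C^n(M^2)}<1/n$, and let $W_n$ be the cube root of $R_n+\varepsilon_nS_n$. By Proposition~\ref{prop:force}, $W_n$ satisfies (1) and (2). Regular functions are real-analytic, so Lemma~\ref{lem:root} gives (3).

Finally, $R_n+\varepsilon_nS_n\to U_0$ in $C^\infty$, so $W_n\to W_0$ in $C^\infty$ by Lemma~\ref{lem:root}. For large $n$, the kernel $W_n$ takes values in $(0,1)$ and satisfies $\|W_n-W_0\|_{C^k}<\delta$.
\end{proof}

\section{From graphons to finite graphs}\label{sec:graphs}

\begin{proof}[Proof of Corollary~\ref{cor:graphs}]
Every subsequence of $(G_n)$ has a further subsequence along which all densities converge. By~\cite{LS06}, the limits are the densities of a graphon. This graphon agrees with $W$ on $\cF$, hence on all simple graphs. This proves the first assertion.

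For the second, let $c_j$ be as in \eqref{eq:coord}. View the adjacency matrix of $G_n$ as a kernel $\mathsf A_n$ on $V(G_n)$ with the uniform measure. Then $X_v=\varphi_n(v)$, where $\varphi_n:=\varphi_{\mathsf A_n}$. All these points lie in a fixed closed ball $\mathcal B\supseteq M$. Each moment of their empirical measure is the integral of an observable, so it converges to the corresponding moment of $\mu$. This gives the weak convergence.

Given $\eta>0$, choose a symmetric polynomial $q$ within $\eta$ of $\overline W$ on $\mathcal B^2$. Expand $t(C_4,\mathsf A_n-q^{\varphi_n})$. Each edge of the $4$-cycle is either kept or replaced by an observable, so the result is a fixed linear combination of densities of simple graphs. It therefore converges to $t(C_4,W-q)\le\eta^4$. For every kernel $Y$ and all measurable sets $A,B$,
\[
\Big|\int_{A\times B}Y\Big|\le\|T_Y\|_{\rm op}\le t(C_4,Y)^{1/4}.
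\]
Hence the maximum in the corollary is at most $(2\eta+o(1))n^2$. Since $\eta$ was arbitrary, the proof is complete.
\end{proof}

\section{Open Problems}\label{sec:open}

\begin{enumerate}
\item \textbf{Exact distance kernels.} Theorem~\ref{thm:dense} approximates every smooth kernel $\rp(\|x-y\|)$, but the approximating graphon need not be a function of the distance. Does every closed manifold have an embedding in some $\R^N$ that carries a finitely forcible soft random geometric graph with a strictly decreasing $\rp$?
\item \textbf{Hard thresholds.} It is also asked in~\cite{LS11} whether the graphon ${\bf 1}(\langle x,y\rangle>0)$ on $\Sph^2$ is finitely forcible. Its common neighbor probability is an affine function of the angle, which is not algebraic in the coordinates. Our argument does not apply to it.
\item \textbf{Stability.} Corollary~\ref{cor:graphs} gives no rate. How does the error in the recovered geometry depend on the error in the prescribed densities?
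\end{enumerate}

\appendix

\section{Regularity of cube roots}\label{app:root}

\begin{proof}[Proof of Lemma~\ref{lem:root}]
Uniqueness follows from Lemma~\ref{lem:odd} and continuity. Let $\lambda_1,\lambda_2,\dots$ be the nonzero eigenvalues of $T_U$ in order of decreasing modulus, with real orthonormal eigenfunctions $u_i$. We study the series
\begin{equation}\label{eq:series}
W(x,y):=\sum_i\lambda_i^{1/3}u_i(x)u_i(y).
\end{equation}
In Steps 1 and 2, the constants $C$ depend on $U$ only through upper bounds on finitely many of its $C^m$ norms.

\smallskip
\noindent\underline{Step 1. Decay of the eigenvalues.}
Partition $M$ into $O(n^d)$ cells of diameter $O(1/n)$. On each cell, replace $U(\cdot,y)$ by its Taylor polynomial of degree $m-1$ in a chart. This gives an operator of rank at most $Cn^d$ within distance $Cn^{-m}$ of $T_U$. Hence $|\lambda_i|\le Ci^{-m/d}$. Taking $m=12d$ gives
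\begin{equation}\label{eq:sum}
\sum_i|\lambda_i|^{1/6}\le C .
\end{equation}

\smallskip
\noindent\underline{Step 2. Smoothness and continuity.}
Since $u_i=\lambda_i^{-1}T_Uu_i$, we have $\|u_i\|_{C^m}\le C/|\lambda_i|$ for each $m$. By Sobolev embedding and interpolation, for each $k$ there is an $m$ such that
\[
\|u\|_{C^k}\le C\|u\|_{L^2}^{11/12}\|u\|_{C^m}^{1/12}\qquad\text{for all }u\in C^\infty(M).
\]
Thus $\|u_i\|_{C^k}\le C|\lambda_i|^{-1/12}$, and the $i$-th term of \eqref{eq:series} has $C^k$ norm at most $C|\lambda_i|^{1/6}$. By \eqref{eq:sum}, the series converges in every $C^k$, and $\|W\|_{C^k}\le C$. Clearly $W^{(3)}=U$.

Suppose $U_n\to U$ in $C^\infty$. The cube roots $W_n$ are then bounded in every $C^k$, so they form a precompact set in $C^\infty$ by the Arzel\`a--Ascoli theorem. Every limit point is a cube root of $U$ and hence equals $W$. Therefore $W_n\to W$.

\smallskip
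\noindent\underline{Step 3. Analyticity on the cube.}
For $\rho>1$, let $\mathcal E_\rho\subset\mathbb C$ be the filled Bernstein ellipse of parameter $\rho$ around $[0,1]$. We use two classical theorems of Bernstein.
\begin{itemize}
\item A function that is holomorphic and bounded by $B$ on $\mathcal E_\rho$ is within $C_\rho B\rho^{-n}$, on $[0,1]$, of a polynomial of degree less than $n$.
\item A polynomial of degree $n$ that is bounded by $1$ on $[0,1]$ is bounded by $\rho^n$ on $\mathcal E_\rho$.
\end{itemize}

Choose $\rho>1$ so that $U$ is holomorphic on a neighborhood of $\mathcal E_\rho^{2d}$. Each $u_i=\lambda_i^{-1}T_Uu_i$ extends holomorphically to $\mathcal E_\rho^d$, where it is bounded by $C/|\lambda_i|$. Expand $u_i=\sum_\beta a_{i,\beta}\mathcal L_\beta$ in the orthonormal basis of products of Legendre polynomials, indexed by $\beta\in\mathbb Z_{\ge0}^d$, and write $|\beta|=\max_j\beta_j$. We have $|a_{i,\beta}|\le1$. Applying the first theorem in a variable where the maximum $|\beta|$ is attained gives $|a_{i,\beta}|\le C|\lambda_i|^{-1}\rho^{-|\beta|}$. Together these bounds yield
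\[
|a_{i,\beta}|\le C|\lambda_i|^{-1/12}\rho^{-|\beta|/12}.
\]
On the cube we have $|\mathcal L_\beta|\le(2|\beta|+1)^{d/2}$. Put $\rho'=\rho^{1/(24d)}$. By the second theorem, $|\mathcal L_\beta|\le(2|\beta|+1)^{d/2}\rho^{|\beta|/24}$ on $\mathcal E_{\rho'}^d$. Summing over $\beta$ gives $|u_i|\le C|\lambda_i|^{-1/12}$ on $\mathcal E_{\rho'}^d$. By \eqref{eq:sum}, the series \eqref{eq:series} converges uniformly on $\mathcal E_{\rho'}^{2d}$. This is a complex neighborhood of $M^2$, so $W$ is real-analytic.
\end{proof}

\end{document}
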